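# Hiding Distant Points from a Summarization Curator: A Near-Tight Bound for Fourier Hashes

Claude

*Autonomous unpublished manuscript*

## Abstract

Data owners who do not fully trust the curator of a data marketplace can send it keyed hashes whose inner products approximate a kernel. Sarpatwar et al. (NeurIPS 2019) proposed this with random Fourier features, and proved that the hashes reveal only the pairwise distances between the points. The curator needs less than that. It needs kernel values to accuracy $\alpha$, and these say nothing about how distant points are arranged. We determine the cost of keeping that arrangement hidden.

The original hash fails on four points. Our central result is that every $\alpha$-accurate hash that correlates with a trigonometric polynomial needs $\widetilde\Omega(N^{3/2}/\alpha^2)$ frequencies to hide $N$ distant points. Accuracy alone needs only $\widetilde O(1/\alpha^2)$. The bound (a) allows any joint distribution of frequencies and amplitudes, (b) survives quantization and added noise, (c) holds against a curator that sees only the estimated kernel matrix, and (d) is attained up to logarithmic factors. The proof uses a query-efficient test for additive structure in an arbitrary bounded matrix.

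## 1 Introduction

A data marketplace assembles a training set for a consumer from records held by competing owners. In the parsimonious curator model of Sarpatwar et al. [1], a curator coordinates the selection and receives the chosen records. For a less trusted curator, [1] offers a variant in which the owners send only a Rahimi–Recht hash $\mathfrak h_1(x)$ of each record [2]. This suffices for training kernel models. The variant comes with a theorem: over the randomness of the key, the joint law of the hashes depends only on the pairwise distances. The authors conclude that the curator learns only what its task requires.

As an example, suppose that several banks contribute records of unusual transactions, each far from all the others. To any accuracy that matters for training, the kernel matrix is the identity, and the curator could have written it down without seeing the data. The pairwise distances, however, determine the records up to a rigid motion. The banks would therefore want all such datasets to produce indistinguishable hashes. This is the regime in which [1] proves its approximation guarantee, since its submodularity theorem assumes off-diagonal kernel values of order $N^{-3}$.

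This leads us to ask how far the privacy guarantee of $\mathfrak h_1$ can be improved. There are many natural repairs. One can correlate or stratify the frequencies, reweight them, mix the features by a secret matrix, quantize the output, or add noise.

**Our Contributions:** We show that none of these repairs is cheap.

1. The hash $\mathfrak h_1$ distinguishes two datasets of four points each, however far apart the points are (Theorem 1).
2. Any $\alpha$-accurate hash that retains a constant correlation with $M$ Fourier features needs $M=\widetilde\Omega(N^{3/2}/\alpha^2)$ to hide $N$ distant points (Theorem 3). We make no independence assumption on the key and no assumption on the output dimension.
3. A hash with $\widetilde O(N^{3/2}/\alpha^2)$ frequencies suffices. It makes any two datasets with sufficiently close kernel matrices indistinguishable.

The lower bound, and the test behind it (Theorem 2), are the main results.

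**Prior Work:**

*Secure Embeddings:* Boufounos and Rane [3] showed, for quantized periodic hashes, that the mutual information between the hashes of two points decays rapidly with their distance. Riazi et al. [4] described triangulation attacks on hashes that permit estimating large distances, and designed hashes to resist them. These analyses concern pairs of points. The theorem of [1] treats many points jointly, but compares only datasets with exactly equal distances. We know of no earlier lower bound for hiding many distant points jointly.

*Lower Bounds for Fourier Features:* Avron et al. [5] and Cheng et al. [6] bound the number of independently sampled features needed for spectral approximation and for relative error. These results concern accuracy under the standard sampling scheme.

*Gaussian Approximation:* Stephenson et al. [7] show that $O(N^2\log N)$ features suffice to sample a noisy Gaussian process at $N$ points within small total variation distance. Their calculation would give $\widetilde O(N^2/\alpha^2)$ for our problem. Celli and Peccati [8] obtain inverse-width rates for conditionally Gaussian networks, with constants that depend on the number of inputs. Our upper bound uses the standard truncated second moment method for Gaussian mixtures, as in [9].

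*Testing Fourier Structure:* Averages over parallelograms define the Gowers $U^2$ norm [10]. Reusing each query in many linear configurations is an idea from linearity testing [11]. On the Boolean cube, $M$-sparsity can be tested with about $M$ queries [12]. Our task is different, since we only need to tell structured queries from independent ones. For scalar functions our test does so with $\widetilde O(M^{2/3})$ queries.

## 2 Problem Setting

As in [1], the kernel is $k(x,y)=\exp(-\gamma\|x-y\|^2)$ on $\mathbb R^n$. A dataset $X$ is a list of $N$ distinct points, with kernel matrix $\mathbf K_X$. It is *separated* if every off-diagonal entry of $\mathbf K_X$ is at most $1/(5N^3)$. This implies the diagonal dominance condition of [1].

A *hash* is a stochastic process $(h(x))_{x\in\mathbb R^n}$ with values in $\mathbb R^d$. Its randomness includes the owners' common key and any noise added to individual points. The curator knows the law of $h$ but not this randomness. We write $h(X)$ for the list of hashes of $X$, and $\mathrm{TV}$ for the total variation distance between laws.

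**Definition:** A hash is *$\alpha$-accurate* if, for all $x\ne y$,
$$\Pr\big(|\langle h(x),h(y)\rangle-k(x,y)|>\alpha\big)\le N^{-4}.$$
It is *$\eta$-hiding* if $\mathrm{TV}(h(X),h(X'))\le\eta$ for all separated datasets $X,X'$.

This is the accuracy that the analysis in [1] requires of
$$\mathfrak h_1(x)=\sqrt{2/d}\,\big(\cos(\omega_l^Tx+b_l)\big)_{l\le d},\qquad \omega_l\sim\mathcal N(0,2\gamma I),\quad b_l\sim\mathrm{Uniform}[0,2\pi].$$
It is achieved with $d=O(\alpha^{-2}\log N)$.

**Definition:** Fix any constant $B\ge4$. A hash $h$ *uses $M$ frequencies* if there is a random function
$$g(x)=\sum_{l=1}^M\big(u_l\cos\omega_l^Tx+u_l'\sin\omega_l^Tx\big),\qquad u_l,u_l'\in\mathbb R^d,\quad\omega_l\in\mathbb R^n,$$
on the same probability space, with the following property. For each $x$, we have $\mathbb E\|g(x)\|^2\le B$, and with probability at least $1-N^{-4}$,
$$\|h(x)\|^2\le B,\qquad\|g(x)\|^2\le B,\qquad\langle h(x),g(x)\rangle\ge\tfrac12.\tag{1}$$

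The joint law of the frequencies and amplitudes is arbitrary. The difference $h-g$ is also arbitrary subject to (1), and may be larger than $g$. In particular, the definition covers quantization and noise of bounded norm. The hash $\mathfrak h_1$ uses $d$ frequencies.

*Main Problem:* How many frequencies must an $\alpha$-accurate, $\eta$-hiding hash use?

**Our Approach:** We start with the reason that $\mathfrak h_1$ fails.

**Theorem 1.** *Let $\gamma\Delta^2\ge1$. Let $X=(0,\Delta,3\Delta,4\Delta)$ and $X'=(0,\Delta,3\Delta,7\Delta)$ lie on a coordinate axis. Then $\mathrm{TV}(\mathfrak h_1(X),\mathfrak h_1(X'))\ge1-2e^{-d/800}$.*

The first dataset satisfies $x_1+x_4=x_2+x_3$, and Fourier features preserve this relation at every scale. We call such a quadruple a parallelogram. A grid of $N$ points contains about $N^3$ parallelograms. With $M$ frequencies, the kernel errors on opposite sides of a parallelogram have average covariance at least about $1/M$. Their product has size about $\alpha^2$, so averaging over the grid should leave fluctuations of size $\alpha^2N^{-3/2}$. This heuristic suggests the threshold.

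*Challenges:* For a general key, the average need not concentrate. Stratified frequencies can move the covariance onto a few differences that the grid is unlikely to contain. Dependent amplitudes and nonlinear processing can create correlations among six or eight points. Thus the mean of the statistic may be large while its typical value reveals nothing.

*Our Solution:* We bound the variance of the grid statistic by moments of a few conditional expectations. For each of these we add further points to the dataset, which expose the hash if that moment is large. If none of the additional statistics succeeds, the grid statistic concentrates and succeeds instead.

## 3 The Test and the Hash

**The Test:** Let $L$ be a power of two, $q=L^8$ and $\lambda=\ln q$. Let $P\ge q^3$ be prime. Expectations over $\mathbb Z_P$ are uniform. Call $F:\mathbb Z_P^2\to[-1,1]$ *centered* if every row and every column has mean zero. Define
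$$c(v)=\mathbb E_xF(x,x+v),\qquad\Pi(x,y,v)=F(x,x+v)F(y,y+v),\qquad s(F)=\mathbb E\,\Pi=\mathbb E\,c^2.$$
For an integer vector $w$, write $|w|=\|w\|_\infty$. It is *primitive* if its entries have greatest common divisor one.

> **Algorithm 1: Testing for additive structure.**
> All variables are independent and uniform over $\mathbb Z_P$. They are drawn afresh for each step, each $\mu$ and each $w$.
>
> 1. *Translates.* For each power of two $\mu\le q$, draw $a_i,b_i$ for $i\le q/\mu$, and $x_j,y_j$ for $j\le\mu$. For each pair $(i,i')$, form:
>    - (a) the average over $j$ of $F(a_i+x_j,\,b_{i'}+x_j)$;
>    - (b) the averages of each row, of each column, and of all entries of the array $\big(F(a_i+x_j,\,a_i+y_{j'})\,F(b_{i'}+x_j,\,b_{i'}+y_{j'})\big)_{j,j'\le\mu}$.
> 2. *Lines.* For each primitive $w\in\mathbb Z^3$ with $|w|\le L$, and each power of two $\mu\le q/|w|^4$, draw $t_1,\dots,t_\mu$ and draw $\theta_i\in\mathbb Z_P^3$ for $i\le\lceil q/(\mu|w|^4)\rceil$. For each $i$, form the average over $j$ of $\Pi(\theta_i+t_jw)$.
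> 3. *Grid.* Draw $\theta\in\mathbb Z_P^3$ and $z\in\mathbb Z_P^8$. Form the average $T$ of $\Pi(\theta+Az)$ over all $A\in\{0,\dots,L-1\}^{3\times8}$.
> 4. *Fire* if any of these averages exceeds $\lambda^3/\sqrt r$ in absolute value, where $r$ is its number of terms.

Every argument of $F$ in Algorithm 1 is a linear form in the random variables. We call the distinct forms the *query points*. In a *scrambled run*, each query point is replaced by its own independent uniform element of $\mathbb Z_P$, and the same averages are computed.

**Theorem 2.** *Algorithm 1 has $O(q\log q)$ query points. For all sufficiently large $q$ and every centered $F$:*

**(Soundness)** *A scrambled run fires with probability at most $1/q$.*

**(Completeness)** *If $s(F)\ge\lambda^7q^{-3/2}$, an ordinary run fires with probability at least $1/3$.*

**The Hash Function $\mathfrak h_3(\cdot)$:** The matching construction mixes many features into few coordinates and adds noise.

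> **Algorithm 2: Computing $\mathfrak h_3(\cdot)$.**
>
> 1. Draw the key once: independent $\omega_l\sim\mathcal N(0,2\gamma I_n)$ and $u_l,u_l'\sim\mathcal N(0,I_d/(dM))$, for $l\le M$.
> 2. For a point $x$, draw fresh noise $\xi_x\sim\mathcal N(0,I_d/d)$.
> 3. Return $\mathfrak h_3(x)=\xi_x+\sum_{l\le M}(u_l\cos\omega_l^Tx+u_l'\sin\omega_l^Tx)$.

**Theorem 3.** *Let $N$ be sufficiently large in terms of $B$, and let $1/N\le\alpha\le1/(50B)$. The following hold in every dimension $n\ge1$.*

**(Lower Bound)** *Let $h$ be an $\alpha$-accurate hash that uses*
$$M\le\frac{N^{3/2}}{\alpha^2\ln^{13}N}$$
*frequencies. For every $\Delta$ with $e^{-\gamma\Delta^2}\le1/(5N^3)$, there are datasets $X,X'$ in $\{j\Delta e_1:j\in\mathbb Z,\ 0\le j<2N^4\}$ such that the Gram matrices of $h(X)$ and $h(X')$ are at total variation distance at least $1-3/\ln N$.*

**(Matching Construction)** *There is an absolute constant $C$ with the following property. For $\eta\in(0,1)$, set $d=\lceil C\alpha^{-2}\ln N\rceil$ and $M=\lceil CdN^{3/2}/\eta\rceil$. Then $\mathfrak h_3$ is $\alpha$-accurate and uses $M$ frequencies, and for all datasets $X,X'$,*
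$$\mathrm{TV}(\mathfrak h_3(X),\mathfrak h_3(X'))\le\eta+\sqrt d\,\|\mathbf K_X-\mathbf K_{X'}\|_F.$$

For separated datasets the last term is $O(\sqrt{\log N}/N)$. Hence, for each fixed $\eta\in(0,1)$, the answer to the main problem is $\widetilde\Theta(N^{3/2}/\alpha^2)$.

**Differences between Algorithm 1 and Sampling Parallelograms:** Let $f:\mathbb Z_P\to[-1,1]$ have mean zero, and put $F(x,y)=f(x)f(y)$. Then $s=s(F)$ is the fourth power of the $U^2$ norm of $f$. Averaging over independent parallelograms takes about $s^{-2}$ queries to detect it. Algorithm 1 takes $\widetilde O(s^{-2/3})$ nonadaptive queries, with no further assumption on $f$.

**Extension to Other Kernels:** The lower bound uses accuracy only to ensure that hashes of distant points have inner product at most $2\alpha$ in absolute value. It therefore holds, for sufficiently large $\Delta$, for every kernel that decays to zero with distance.

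## 4 Discussion

The privacy theorem of [1] compares datasets whose kernel matrices are equal. Extending it to datasets whose kernel matrices are nearly equal multiplies the number of frequencies by $N^{3/2}$, up to logarithms, however the Fourier features are designed.

Our results are asymptotic, and we have not optimized the logarithms or run experiments. They concern the hashes alone, not the bids in the protocol of [1]. The lower bound is for hiding a whole dataset, and protecting one record at a time may be cheaper. It also does not exclude efficiently computable hashes whose spectrum is spread over very many frequencies.

## References

[1] K. Sarpatwar, K. Shanmugam, V. S. Ganapavarapu, A. Jagmohan, R. Vaculin. Differentially private distributed data summarization under covariate shift. NeurIPS, 2019.

[2] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS, 2007.

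[3] P. Boufounos, S. Rane. Secure binary embeddings for privacy preserving nearest neighbors. IEEE WIFS, 2011.

[4] M. S. Riazi, B. Chen, A. Shrivastava, D. Wallach, F. Koushanfar. Sub-linear privacy-preserving near-neighbor search. arXiv:1612.01835.

[5] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, A. Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. arXiv:1804.09893.

[6] K. Cheng, S. H.-C. Jiang, L. Wei, Z. Wei. On the relative error of random Fourier features for preserving kernel distance. arXiv:2210.00244.

[7] A. Stephenson, R. Allison, E. Pyzer-Knapp. Provably reliable large-scale sampling from Gaussian processes. arXiv:2211.08036.

[8] L. Celli, G. Peccati. Entropic bounds for conditionally Gaussian vectors and applications to neural networks. arXiv:2504.08335.

[9] M. Brennan, G. Bresler, B. Huang. De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions. Preprint, 2021.

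[10] W. T. Gowers. A new proof of Szemerédi's theorem. Geometric and Functional Analysis 11, 2001.

[11] A. Samorodnitsky, L. Trevisan. A PCP characterization of NP with optimal amortized query complexity. STOC, 2000.

[12] G. Yaroslavtsev, S. Zhou. Fast Fourier sparsity testing. arXiv:1910.05686.

[13] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. Journal of Theoretical Probability 22, 2009.

## Appendix A. Proof of Theorem 1

From the hashes one can compute $\frac1d\sum_l\prod_{i=1}^4\cos(\omega_l^Tx_i+b_l)$. Averaging over $b_l$ and then $\omega_l$ shows that its mean is
$$\tfrac18\big[k(x_1+x_2,x_3+x_4)+k(x_1+x_3,x_2+x_4)+k(x_1+x_4,x_2+x_3)\big].$$
This is at least $1/8$ for $X$, and at most $\frac38e^{-9}<1/40$ for $X'$. By Hoeffding's inequality, comparing the statistic with $3/40$ errs with probability at most $e^{-d/800}$ in each case. ∎

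## Appendix B. Proof of Theorem 2

There are $O(H^2)$ vectors $w\in\mathbb Z^3$ with $|w|=H$. For each $\mu$, Step 1 has $4q$ query points and Step 2 has at most $\sum_w8q/|w|^4=O(q)$. In Step 3, each of the four arguments of $F$ ranges over at most $(2L)^8$ forms. The total is $O(q\log q)$. The number of averages is $O(q^2)$.

### B.1 Soundness

We first quote a moment inequality.

**Theorem 4** (Rio [13])**.** *For martingale differences $D_i$ and $\lambda\ge2$, we have $\|\sum_iD_i\|_\lambda^2\le(\lambda-1)\sum_i\|D_i\|_\lambda^2$.*

**Lemma 1.** *Let $z_1,z_2,\dots$ be independent. Let $S=\sum_IS_I$, where $I$ ranges over $r$ distinct index sets of size $j$. Suppose each $S_I$ is a function of $(z_i)_{i\in I}$, is bounded by $1$, and has mean zero in each argument when the others are fixed. Then $\|S\|_\lambda^2\le\lambda^jr$.*

*Proof.* We use induction on $j$, the case $j=0$ being immediate. Let $D_i$ be the sum of the $r_i$ terms whose largest index is $i$. The $D_i$ are martingale differences. Conditionally on $z_i$, the sum $D_i$ satisfies the hypotheses with $j-1$ in place of $j$. So $\|D_i\|_\lambda^2\le\lambda^{j-1}r_i$, and Theorem 4 finishes the proof. ∎

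In each average of Algorithm 1, every term involves two distinct query points, or every term involves four. Different terms involve different sets of query points. In Step 2 this holds because $w\neq0$, so at least one of the four arguments depends on $t_j$.

Since $F$ is centered, Lemma 1 applies to a scrambled run with $j\le4$. By Markov's inequality, each average fires with probability at most $\lambda^{-\lambda}=q^{-\ln\lambda}$. A union bound proves soundness.

### B.2 Moment Bounds from Steps 1 and 2

For a subspace $W\subseteq\mathbb Z_P^3$, let $\phi_W(\theta)=\mathbb E_{\theta'\in W}\Pi(\theta+\theta')$. Write $\phi_w$ when $W$ is the line spanned by $w$. Also let
$$\psi(u)=\mathbb E_{x,y}F(x,y)F(x+u,y+u).$$

**Lemma 2.** *Suppose an ordinary run fires with probability less than $1/3$. Then*
$$\mathbb E\,c^4=O(\lambda^{13}/q^2),\qquad\mathbb E\,\psi^2=O(\lambda^9/q^2),\qquad\mathbb E\,\phi_w^2=O(\lambda^7|w|^4/q),$$
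*where the last bound holds for every primitive $w$ with $|w|\le L$.*

*Proof.* We claim that, for each $\mu$ used in the corresponding step,
$$\Pr\big(|c|>2\lambda^3/\sqrt\mu\big)\le\mu^2/q^2,\tag{2}$$
$$\Pr\big(|\psi|>\lambda^4/\mu\big)\le\mu^2/q^2,\tag{3}$$
$$\Pr\big(|\phi_w|>2\lambda^3/\sqrt\mu\big)\le\mu|w|^4/q.\tag{4}$$
We use the following consequence of the second moment method. If pairwise independent events have probabilities summing to at least $1$, then at least one occurs with probability at least $1/2$.

*Suppose (2) fails.* The $(q/\mu)^2$ differences $b_{i'}-a_i$ are uniform and pairwise independent. So with probability at least $1/2$, some pair has $|c(b_{i'}-a_i)|>2\lambda^3/\sqrt\mu$. Condition on all the $a_i$ and $b_i$, and fix such a pair. Its average in Step 1(a) has mean $c(b_{i'}-a_i)$ and variance at most $1/\mu$. By Chebyshev's inequality it fires with probability $1-o(1)$. The run therefore fires with probability at least $1/2-o(1)$, a contradiction.

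*Suppose (4) fails.* The same argument applies to Step 2. The $\theta_i$ are independent, and given $\theta_i$, the $i$-th average has mean $\phi_w(\theta_i)$ and variance at most $1/\mu$.

*Suppose (3) fails.* With probability at least $1/2$, some pair has $|\psi(b_{i'}-a_i)|>\lambda^4/\mu$. Condition as before. The array of this pair has the form $G(x_j,y_{j'})$, where $|G|\le1$ and $\mathbb EG=\psi(b_{i'}-a_i)$. Put $G_1(x)=\mathbb E_yG(x,y)$ and $G_2(y)=\mathbb E_xG(x,y)$.

If $\mathbb EG_1^2\ge5\lambda^6/\mu$, then $\Pr(|G_1|>2\lambda^3/\sqrt\mu)\ge\lambda^6/\mu$, because $|G_1|\le1$. Some $x_j$ then has $|G_1(x_j)|>2\lambda^3/\sqrt\mu$ with probability $1-o(1)$. Given the $x_j$, the average of that row fires with probability $1-o(1)$. The same holds for $G_2$ and the columns.

Otherwise, the average of the whole array has variance at most
$$\mu^{-2}+\mu^{-1}(\mathbb EG_1^2+\mathbb EG_2^2)\le11\lambda^6/\mu^2.$$
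Its mean exceeds $\lambda^4/\mu$ in absolute value, so it fires with probability $1-o(1)$. Every case gives a contradiction, which proves the claim.

It remains to convert tails to moments. Let $0\le Z\le1$, $j\in\{1,2\}$ and $a,b\ge1$. Suppose $\Pr(Z>a/\mu^j)\le\mu^j/b$ for all powers of two with $\mu^j\le b$. The smallest of these thresholds is at most $4a/b$. The range between any two consecutive thresholds contributes at most $4a/b$ to $\mathbb EZ$. Hence
$$\mathbb EZ\le(4a/b)(1+\log_2b).$$
Apply this with $(Z,j,a,b)$ equal to $(c^4,2,16\lambda^{12},q^2)$, to $(\psi^2,2,\lambda^8,q^2)$, and to $(\phi_w^2,1,4\lambda^6,q/|w|^4)$. ∎

The next lemma shows that these moments control the averages of $\Pi$ over planes.

**Lemma 3.** *Let $W=\kappa^\perp$ for a nonzero $\kappa\in\mathbb Z_P^3$, and let $s=s(F)$.*

*(i) If $\kappa_1=\kappa_2=0$, then $\mathbb E\phi_W^2=\mathbb Ec^4$.*

*(ii) If $\kappa_1\kappa_2\ne0$, then $\mathbb E\phi_W^2\le\mathbb E\psi^2$.*

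*(iii) If exactly one of $\kappa_1,\kappa_2$ is nonzero, then $\mathbb E\phi_W^2\le s\,(\mathbb E\phi_w^2)^{1/2}$, where $w=(-\kappa_3,-\kappa_3,\kappa_1+\kappa_2)$.*

*Proof.* Write $F_v(x)=F(x,x+v)$. In case (i), $\phi_W(x,y,v)=c(v)^2$.

For (ii), let $\chi(x)=e^{2\pi ix/P}$, $\widehat F_v(\zeta)=\mathbb E_xF_v(x)\chi(-\zeta x)$ and $J(\zeta)=\mathbb E_v|\widehat F_v(\zeta)|^2$. Then $\psi(u)=\sum_\zeta J(\zeta)\chi(\zeta u)$. Averaging over $W$ retains exactly the Fourier coefficients of $\Pi$ at multiples of $\kappa$. By Parseval's identity and two applications of Cauchy–Schwarz,
$$\mathbb E\phi_W^2=\sum_\zeta\Big|\mathbb E_v\widehat F_v(\kappa_1\zeta)\widehat F_v(\kappa_2\zeta)\chi(-\kappa_3\zeta v)\Big|^2\le\sum_\zeta J(\kappa_1\zeta)J(\kappa_2\zeta)\le\sum_\zeta J(\zeta)^2=\mathbb E\psi^2.$$

For (iii), assume by symmetry that $\kappa_2=0$, and put $\rho=\kappa_3/\kappa_1$. On the coset $x+\rho v=z$, the value of $\phi_W$ is $\mathbb E_v\,c(v)F_v(z-\rho v)$. Let
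$$\Gamma(v,v')=\mathbb E_zF_v(z-\rho v)F_{v'}(z-\rho v').$$
Then $\mathbb E\phi_W^2=\mathbb E_{v,v'}\,c(v)c(v')\Gamma(v,v')\le s\,(\mathbb E\Gamma^2)^{1/2}$. Expanding the square gives
$$\mathbb E\Gamma^2=\mathbb E_{z,z'}\big(\mathbb E_v\Pi(z-\rho v,\,z'-\rho v,\,v)\big)^2=\mathbb E\phi_w^2,$$
because $w$ is proportional to $(-\rho,-\rho,1)$. ∎

### B.3 Completeness

Suppose that $s=s(F)\ge\lambda^7q^{-3/2}$ and that an ordinary run fires with probability less than $1/3$. Then Lemma 2 applies. We show that the grid average $T$ concentrates around $\mathbb ET=s$.

Let $A,A'$ be independent and uniform in $\{0,\dots,L-1\}^{3\times8}$, and let $D=A'-A$. Given $A$ and $A'$, the point $\theta+Az$ is uniform and independent of $z$. The vector $Dz$ is uniform on the column space $W(D)$ of $D$ modulo $P$. Therefore
$$\mathbb ET^2=\mathbb E_D\big[\mathbb E\phi_{W(D)}^2\big].$$
All minors of $D$ have absolute value at most $6L^3<P$, so its rank modulo $P$ equals its rational rank. Its eight columns are independent, and each takes any given value with probability at most $L^{-3}$. We consider each rank in turn.

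*Rank 3.* Here $\phi_{W(D)}=s$, so the contribution is at most $s^2$.

*Rank 0.* This has probability $q^{-3}$ and contributes at most $q^{-3}$.

*Rank 1.* The columns are integer multiples of a primitive $w$ with $H=|w|\le L$. For a given $w$, each column has at most $3L/H$ possible values. So this case has probability $O(q^{-2}H^{-8})$. By Lemma 2, the total contribution is
$$O\Big(\sum_HH^2\cdot q^{-2}H^{-8}\cdot\lambda^7H^4/q\Big)=O(\lambda^7q^{-3}).$$

*Rank 2.* The columns span a plane with primitive normal $\kappa\in\mathbb Z^3$, where $H=|\kappa|\le2L^2<P$. The integer points of this plane form a lattice of covolume $\|\kappa\|_2\ge H$. Suppose $r$ of them lie in $(-L,L)^3$.

If this $\kappa$ can occur, these $r$ points are not collinear. They then have a triangulation with at least $r-2\ge r/3$ triangles, each of area at least $H/2$. Their convex hull has area $O(L^2)$, so $r=O(L^2/H)$. Thus $\kappa$ occurs with probability at most $(r/L^3)^8=O(q^{-1}H^{-8})$.

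In case (iii) of Lemma 3, the vector $w$ is primitive and $|w|=H$. We check that $H\le L$. If, say, $\kappa_2=0$, then the first and third entries of some column form a nonzero integer multiple of $(-\kappa_3,\kappa_1)$. This forces $H<L$.

Lemmas 2 and 3 now give, in all three cases,
$$\mathbb E\phi_{W(D)}^2=O\big(\lambda^{13}q^{-2}+s\lambda^4H^2q^{-1/2}\big).$$
Summing over the $O(H^2)$ normals of each size $H$, the contribution of rank 2 is $O(\lambda^{13}q^{-3}+s\lambda^4q^{-3/2})$.

Altogether,
$$\operatorname{Var}T=O\big(\lambda^{13}q^{-3}+s\lambda^4q^{-3/2}\big)=O(s^2/\lambda).$$
So with probability $1-o(1)$ we have $T\ge s/2>\lambda^3q^{-3/2}$. Since $T$ averages $q^3$ terms, the run then fires. This contradiction proves completeness. ∎

## Appendix C. Proof of Theorem 3

### C.1 The Lower Bound

Let $\ell=\ln N$, and choose a prime $P\in[N^4,2N^4]$. Identify $\mathbb Z_P$ with $\{0,\dots,P-1\}$, and write $h_j=h(j\Delta e_1)$ and $g_j=g(j\Delta e_1)$. Let $F_0(i,j)$ be $\langle h_i,h_j\rangle/(2\alpha)$ clipped to $[-1,1]$, and let $c_0(v)=\mathbb E_jF_0(j,j+v)$. Implicit constants in this subsection may depend on $B$.

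The next lemma is the only place where the number of frequencies enters. It uses the classical fact that a short trigonometric sum has a Hankel matrix of low rank.

**Lemma 4.** *With probability at least $1-2/\ell$ over the hash, $\operatorname{Var}_vc_0(v)=\Omega\big(1/(M\alpha^2\ell^2)\big)$.*

*Proof.* Call an index $j$ good if (1) holds at $j\Delta e_1$. Call a pair $(i,j)$ good if $i\ne j$, both indices are good, and $|\langle h_i,h_j\rangle|\le2\alpha$. Let $\beta$ be the fraction of pairs that are not good. The fraction of bad indices is at most $\beta$. Since $e^{-\gamma\Delta^2}\le\alpha$, we have $\mathbb E\beta\le1/P+3N^{-4}\le4N^{-4}$.

Let $m=(P+1)/2$. Let $\mathbf G$ be the $md\times m$ block matrix whose $(i,j)$ block is the column vector $g_{i+j}$, for $0\le i,j<m$. No index wraps around. Each row of $\mathbf G$, as a function of $j$, is a combination of the functions $\cos(j\Delta\omega_l^Te_1)$ and $\sin(j\Delta\omega_l^Te_1)$. Hence $\operatorname{rank}\mathbf G\le2M$.

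By Markov's inequality, with probability at least $1-2/\ell$,
$$\beta\le4\ell N^{-4}\qquad\text{and}\qquad\|\mathbf G\|_F^2\le B\ell m^2.$$
Fix such an outcome.

Put $h_j^\circ=h_j$ for good $j$, and $h_j^\circ=0$ otherwise. Let $\bar h=\mathbb E_jh_j^\circ$ and $f_j=h_j^\circ-\bar h$. For large $N$,
$$\|\bar h\|^2=\mathbb E_{i,j}\langle h_i^\circ,h_j^\circ\rangle\le2\alpha+B\beta\le\frac1{16B}.$$
Thus $\langle f_j,g_j\rangle\ge1/4$ for good $j$, and $\|f_j\|\le1$ for bad $j$.

Form $\mathbf F$ from $f$ in the same way as $\mathbf G$ from $g$. At most $\beta Pm\le2\beta m^2$ blocks have a bad index. By Cauchy–Schwarz, their contribution to $\langle\mathbf F,\mathbf G\rangle$ has absolute value at most $\sqrt{2\beta}\,m\|\mathbf G\|_F=o(m^2)$. Hölder's inequality for Schatten norms then gives
$$m^2/5\le\langle\mathbf F,\mathbf G\rangle\le\|\mathbf F\|_{S_4}\|\mathbf G\|_{S_{4/3}}\le\|\mathbf F\|_{S_4}(2M)^{1/4}m\sqrt{B\ell}.\tag{5}$$

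Let $c^\circ(v)=\mathbb E_j\langle h_j^\circ,h_{j+v}^\circ\rangle$, with indices modulo $P$. The matrix $\mathbf F$ is a submatrix of the cyclic block matrix $(f_{i+j})_{i,j\in\mathbb Z_P}$. Columns $j$ and $j'$ of the latter have inner product $P\,(c^\circ(j'-j)-\mathbb Ec^\circ)$. Therefore $\|\mathbf F\|_{S_4}^4\le P^4\operatorname{Var}c^\circ$. With (5), this gives $\operatorname{Var}c^\circ=\Omega(1/(M\ell^2))$.

Finally, $2\alpha F_0(i,j)=\langle h_i^\circ,h_j^\circ\rangle$ on good pairs, and the two sides differ by at most $B+1$ on other pairs. By Jensen's inequality, $\mathbb E_v(2\alpha c_0-c^\circ)^2\le(B+1)^2\beta$. This is $o(1/(M\ell^2))$, because $M\le N^{7/2}$. The triangle inequality for standard deviations completes the proof. ∎

*Centering.* For $t\in\mathbb Z_P$, define
$$F^{(t)}(x,y)=\tfrac14\big[F_0(x,y)-F_0(x+t,y)-F_0(x,y+t)+F_0(x+t,y+t)\big].$$
This function is centered and bounded by $1$. Its average over the pairs $(x,x+v)$ is $\frac14[2c_0(v)-c_0(v-t)-c_0(v+t)]$. By Parseval's identity,
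$$s(F^{(t)})=\sum_{\zeta\ne0}|\widehat c_0(\zeta)|^2\sin^4(\pi\zeta t/P).$$
Let $\sigma=\operatorname{Var}c_0$. The sum lies in $[0,\sigma]$, and its mean over uniform $t$ is $3\sigma/8$. Hence
$$\Pr_t\big(s(F^{(t)})\ge\sigma/16\big)\ge1/3.\tag{6}$$

*The two datasets.* Let $R=\lceil\ell\rceil$. Build a random list $Z$ in $\mathbb Z_P$, independently of the hash, by repeating the following $R$ times:

1. Draw a uniform $t$ and the variables of Algorithm 1.
2. For every query point $z$, append $z$ and $z+t$.

This produces $O(Rq\log q)$ entries. Choose $L$ so that $q=\Theta(N/\ell^2)$ and there are at most $N$ entries. Pad the list to length $N$ with independent uniform elements. Build $Z'$ in the same way from scrambled runs.

Given the Gram matrix of the hashes of either list, the curator can evaluate $F^{(t)}$ on all pairs of query points in each repetition. It needs only their positions in the list to do so. It carries out the $R$ runs and *accepts* if any of them fires.

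On $Z'$, it accepts with probability at most $R/q$, by soundness.

On $Z$, consider the event of Lemma 4. The assumed bound on $M$ gives $\sigma=\Omega(\ell^{11}N^{-3/2})$, whereas $\lambda^7q^{-3/2}=O(\ell^{10}N^{-3/2})$. By (6) and completeness, each repetition fires with probability at least $1/9$. The repetitions are independent given the hash. So the curator accepts with probability at least $1-2/\ell-(8/9)^R$.

In each list, the entries are distinct linear forms in independent uniform variables. A repeated entry therefore occurs with probability at most $N^2/P\le N^{-2}$. By averaging, there are fixed values of $Z$ and $Z'$, both without repeated entries, whose acceptance probabilities differ by at least
$$1-2/\ell-(8/9)^R-R/q-O(N^{-2})\ge1-3/\ell.$$
Mapping each entry $j$ to $j\Delta e_1$ gives $X$ and $X'$. ∎

### C.2 The Matching Construction

Fix a dataset $X$. Let $U_l=(\cos\omega_l^T(x_i-x_j))_{i,j}$ and $\widehat{\mathbf K}=\frac1M\sum_lU_l$. Each $U_l$ is positive semidefinite, has trace $N$, and has mean $\mathbf K_X$. View $\sqrt d\,\mathfrak h_3(X)$ as an $N\times d$ matrix. Given the frequencies, its columns are independent with law $\mathcal N(0,\widehat{\mathbf K}+I)$.

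**Accuracy:** Since $M\ge d$, Hoeffding's inequality puts each entry of $\widehat{\mathbf K}$ within $\alpha/2$ of its mean, except with probability $2e^{-\Omega(d\alpha^2)}$. Given the frequencies, the inner product of two hashes is an average of $d$ independent variables with bounded subexponential norm. Its mean is the corresponding entry of $\widehat{\mathbf K}$. Bernstein's inequality gives $\alpha$-accuracy for large $C$.

Take $g(x)=\mathfrak h_3(x)-\xi_x$. Then $\|\mathfrak h_3(x)\|^2$, $\|g(x)\|^2$ and $\langle\mathfrak h_3(x),g(x)\rangle$ have conditional means $2$, $1$ and $1$. The same inequality gives (1).

**Privacy:** Let $\mathcal N_X$ be the law of $d$ independent columns drawn from $\mathcal N(0,\mathbf K_X+I)$.

**Lemma 5.** *If $\tau=dN^{3/2}/M\le1$, then $\mathrm{TV}(\sqrt d\,\mathfrak h_3(X),\mathcal N_X)=O(\tau)$.*

*Proof.* Put
$$S=\mathbf K_X+I,\quad V_l=S^{-1/2}U_lS^{-1/2},\quad\bar V=\mathbb EV_l,\quad Y_l=V_l-\bar V,\quad E=\frac1M\sum_lY_l.$$
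After multiplication by $S^{-1/2}$, the columns have conditional covariance $I+E$, and the target law is standard Gaussian. We have $V_l\succeq0$, $\operatorname{tr}V_l\le N$ and $\bar V\preceq I$.

For a symmetric matrix $A$, let $Q(A)=\mathbb E\langle Y_1,A\rangle^2$. Centering does not increase second moments, and $0\le\langle V_1,V_2\rangle\le N^2$. Hence
$$\mathbb E\,Q(E)=\frac{\mathbb E\langle Y_1,Y_2\rangle^2}M\le\frac{\mathbb E\langle V_1,V_2\rangle^2}M\le\frac{N^2\operatorname{tr}\bar V^2}M\le\frac{N^3}M.\tag{7}$$
Also $\|Y_l\|\le N$ and $\mathbb EY_l^2\preceq N\bar V\preceq NI$. Expand $E^4$ and use $\operatorname{tr}(Y_1Y_2Y_1Y_2)\le\operatorname{tr}(Y_1^2Y_2^2)$. Since $M\ge N$, this gives
$$\mathbb E\operatorname{tr}E^4\le\frac{\mathbb E\operatorname{tr}Y_1^4}{M^3}+\frac{3\operatorname{tr}\big((\mathbb EY_1^2)^2\big)}{M^2}\le\frac{4N^3}{M^2}.\tag{8}$$

Let $\mathcal G$ be the event that $\operatorname{tr}E^4\le1/(16d)$ and $Q(E)\le M/d^2$. By (7) and (8), it fails with probability at most $65\tau^2$. On $\mathcal G$ we have $\|E\|\le1/2$.

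Let $\varrho$ be the density, relative to the standard Gaussian law, of the mixture restricted to $\mathcal G$, without renormalization. Let $E'$ be an independent copy of $E$, with corresponding event $\mathcal G'$. A Gaussian integral gives
$$\|\varrho\|_2^2=\mathbb E\big[\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}\det(I-EE')^{-d/2}\big].$$
On these events $\|EE'\|\le1/4$. The power series of the logarithm yields
$$-\ln\det(I-EE')\le\langle E,E'\rangle+\|EE'\|_F^2\le\langle E,E'\rangle+\tfrac12\big(\operatorname{tr}E^4+\operatorname{tr}E'^4\big).$$
By Cauchy–Schwarz,
$$\|\varrho\|_2^4\le\mathbb E\big[\mathbf 1_{\mathcal G'}e^{d\langle E,E'\rangle}\big]\cdot\Big(\mathbb E\big[\mathbf 1_{\mathcal G}e^{d\operatorname{tr}E^4/2}\big]\Big)^2.$$

We use $e^x\le1+2x$ on $[0,1]$. By (8), the second factor is at most $(1+4\tau^2)^2$.

For the first factor, fix $E'$ satisfying $\mathcal G'$. Then $d\langle E,E'\rangle$ is a sum of $M$ independent centered terms, each bounded by $dN/M\le1$. Its variance is $d^2Q(E')/M\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, its exponential moment is at most $\exp(d^2Q(E')/M)$. By (7), the first factor is at most $1+2\tau^2$.

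It follows that $\|\varrho-1\|_2^2=\|\varrho\|_2^2-2\Pr(\mathcal G)+1=O(\tau^2)$. The total variation distance is at most $\|\varrho-1\|_2+\Pr(\mathcal G^c)=O(\tau)$. ∎

For large $C$, the bound in Lemma 5 is at most $\eta/2$ for each of $X$ and $X'$. It remains to compare $\mathcal N_X$ with $\mathcal N_{X'}$. Let $S'=\mathbf K_{X'}+I$. Since $S,S'\succeq I$, the sum of the two Kullback–Leibler divergences between these laws is
$$\tfrac d2\operatorname{tr}\big(S^{-1}(S-S')S'^{-1}(S-S')\big)\le\tfrac d2\|\mathbf K_X-\mathbf K_{X'}\|_F^2.$$
Pinsker's inequality and the triangle inequality complete the proof of Theorem 3. ∎
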